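\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\mR{\mathbb{R}}
\def\LS{{\rm LS}}
\def\ad{{\rm ad}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\FI{\mathcal{I}}
\def\one{{\bf 1}}

\begin{document}

\begin{center}
{\Large\bf Adaptive linear regression with a finite-sample guarantee against least squares: a sharp negentropy threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how closely an estimator that adapts to the error distribution can keep to the accuracy of ordinary least squares (OLS) in finite samples. The model is linear, with an intercept, a fixed number $p$ of slopes, and independent, identically distributed errors of finite variance.

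First, for any tolerance $\delta_n=e^{-cn+o(n)}\to0$, I construct a slope estimator whose mean squared error is at most $1+\delta_n$ times that of OLS, for every sample size and every error distribution. If the standardized covariates are uniformly square integrable, it also attains the efficiency bound at every error distribution whose Kullback--Leibler divergence from the normal family exceeds $c$. Next, I show that when this divergence is less than $c$, no estimator with the same guarantee improves asymptotically on OLS in maximum risk. For such covariates, full adaptation is therefore compatible with the guarantee exactly when $\log(1/\delta_n)=o(n)$. Finally, given a lower bound on the error variance and an upper bound on the third absolute moment, an adaptive estimator can strictly dominate OLS in prediction loss at every sample size if and only if $p\ge3$. The estimators are theoretical constructions, and the sample size at which their gain begins is not quantified.
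\end{abstract}

\section{Introduction}

In a linear model with independent, identically distributed (i.i.d.) errors, the mean squared error (MSE) of ordinary least squares (OLS) is known exactly, for every sample size and every error distribution of finite variance. Its weakness is that it is efficient only for normal errors. Stein (1956a) suggested that ignorance of the error distribution need cost nothing in large samples. Stone (1975) proved this for symmetric location, and Bickel (1982) proved it for regression slopes. Kim (2023) derived the efficient score for homoscedastic regression and implemented it with both parametric and kernel estimates of the error density. That paper recommends fitting OLS, examining the residuals, and turning to the kernel method when normality fails and the sample is large enough. It leaves open how large the sample must be. Behind this lies a basic question: can one obtain the gain of the nonparametric method without risking a worse result than OLS?

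The answers I know of are asymptotic or allow a visible loss. Chernoff and Savage (1958) showed that normal scores are asymptotically never less efficient than normal-theory methods. Hogg (1974) reviewed procedures that choose an estimator after examining the sample. Klaassen (1978) showed that adaptive location estimators do not converge uniformly over error distributions. Gupta, Lee and Price (2023) obtained finite-sample deviation bounds for symmetric location in terms of a smoothed Fisher information, up to a factor $1+o(1)$. Feng et al.\ (2024) attained the smallest asymptotic covariance among convex M-estimators, a class that contains OLS. Young, Shah and Samworth (2026) obtained a large-sample improvement on local polynomial least squares. Compton and Valiant (2025) and Compton and Schramm (2026) studied finite-sample rates of adaptation. On the other hand, OLS is the unique best equivariant estimator under normal errors, so every other equivariant estimator loses something there. Hodges and Lehmann (1952) and Bickel (1983) studied, in parametric models, what can be gained in return for a prescribed increase in maximum risk.

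The goal of this paper is to solve that problem, on the exponential scale, over all error distributions of finite variance. Suppose that the MSE may never exceed $1+\delta_n$ times that of OLS, where $\delta_n=e^{-cn+o(n)}\to0$. Let $D(F)$ be the negentropy of the error distribution $F$, that is, its Kullback--Leibler divergence from the normal distribution with the same mean and variance. For a fixed number of uniformly square integrable covariates, the best attainable limit of the maximum MSE, relative to OLS, turns out to be
\[
1\quad\mbox{if } D(F)<c,\qquad\qquad \frac{1}{v\,\FI(F)}\quad\mbox{if } D(F)>c,
\]
where $v$ is the variance and $\FI(F)$ is the Fisher information. The second value is the bound for an analyst who knows $F$, and one estimator attains it at all these $F$ simultaneously. No density, symmetry or higher moment is assumed. In particular, there is a fully adaptive estimator whose MSE never exceeds that of OLS by more than the factor $1+\exp(-n/\log n)$.

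In Section 2, I define the risk and state the lower bound. In Section 3, I construct the estimator. I also show that, with at least three slopes and known moment bounds, the tolerance can be removed in prediction loss. Section 4 evaluates the threshold for several shapes of errors, and Section 5 discusses limitations. All proofs are in the Supporting Information that follows the references.

\section{Semiparametric regression models}

The model is
\begin{equation}\label{eq:model}
Y_i=\alpha+x_i\trans\beta+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\beta\in\mR^p$ and $p$ is fixed. The errors are i.i.d.\ from a distribution $F$ in the class $\mathcal F$ of all distributions with mean zero and variance $v=v(F)\in(0,\infty)$. The covariates are nonrandom and may depend on $n$. Random covariates independent of the errors are covered by conditioning. The design has full rank, so after an affine change of coordinates
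\[
\sum_i x_i=0,\qquad n^{-1}\sum_i x_ix_i\trans=I_p .
\]
The large-sample properties of the proposed estimators use one condition.

\begin{condition}\label{cond}
$\lim_{L\to\infty}\sup_n n^{-1}\sum_i|x_i|^2\one(|x_i|>L)=0$.
\end{condition}

It holds almost surely for i.i.d.\ covariates with a finite nonsingular covariance matrix, and it implies $\max_i|x_i|=o(n^{1/2})$.

\subsection{Risk relative to least squares}

The scaled OLS error $\Delta=n^{1/2}(\wh\beta_\LS-\beta)=n^{-1/2}\sum_ix_i\epsilon_i$ has covariance $vI_p$. For a nonnegative definite matrix $\Omega$ of trace one, define
\[
R_n(\wh\beta,F)=\sup_{\alpha,\beta}\ \frac nv\,E\{(\wh\beta-\beta)\trans\Omega(\wh\beta-\beta)\}.
\]
Thus $R_n(\wh\beta_\LS,F)=1$ for all $n$ and $F$. A matrix of rank one gives the MSE of a linear combination of slopes, and $\Omega=I_p/p$ gives prediction loss for the slopes. An estimator is called \emph{equivariant} if replacing each $Y_i$ by $\sigma Y_i+\mu+x_i\trans b$, with $\sigma>0$, replaces $\wh\beta$ by $\sigma\wh\beta+b$.

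Three functionals of $F$ are needed:
\begin{align*}
1/\FI(F)&=\inf\Big\{\int h^2dF:\ h\in C_c^1(\mR),\ \int h'dF=1\Big\},\\
D(F)&=\KL\{F\,\|\,N(0,v)\}=\min_{\mu,\sigma}\KL\{F\,\|\,N(\mu,\sigma^2)\},\\
\rho(F)&=\inf_{\mu,\ \sigma>0}\ \sup_z|F(z)-\Phi\{(z-\mu)/\sigma\}|.
\end{align*}
If $F$ has an absolutely continuous density $f$, then $\FI(F)=\int f'^2/f$, and otherwise $\FI(F)=\infty$ (Huber and Ronchetti, 2009, Theorem 4.2). For nonnormal $F$ we have $v\FI(F)>1$, $D(F)\in(0,\infty]$ and $\rho(F)>0$.

\subsection{Efficiency bound}

The van Trees inequality (Gill and Levit, 1995), with increasingly diffuse priors, gives
\begin{equation}\label{eq:CR}
R_n(\wh\beta,F)\ge 1/\{v\FI(F)\}
\end{equation}
for every estimator, even one that uses $F$. For slopes in a model with an intercept, this is also the semiparametric bound of Kim (2023). A guarantee against OLS imposes a second bound.

\begin{Th}\label{th:lower}
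Fix $\Omega$ and $F\in\mathcal F$, and take any sequence of designs. Suppose that $R_n\{\wh\beta,N(0,v)\}\le1+\delta_n$, where $v=v(F)$ and $\delta_n>0$. If $D(F)<\liminf n^{-1}\log(1/\delta_n)$, then
\[
\liminf_{n\to\infty}R_n(\wh\beta,F)\ge1 .
\]
\end{Th}

The proof, in S1, is a change of measure in the spirit of Brown and Low (1996). It uses the guarantee at a single normal distribution. The main result of this paper is that requiring the guarantee at all other distributions does not raise the threshold.

\section{Estimation}

\begin{Th}\label{th:main}
Let $0\le c<\infty$, and let $\delta_n>0$ satisfy $\delta_n\to0$ and $\limsup n^{-1}\log(1/\delta_n)\le c$. There is an equivariant estimator $\wh\beta^*$ with the following properties, simultaneously for all $\Omega$.
\begin{itemize}
\item[(a)] For every $n$, every design of full rank and every $F\in\mathcal F$,
\[
R_n(\wh\beta^*,F)\le1+\delta_n .
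\]
\item[(b)] Under Condition \ref{cond}, $R_n(\wh\beta^*,F)\to1/\{v\FI(F)\}$ for every $F\in\mathcal F$ that is normal or has $D(F)>c$. The limit is zero if $\FI(F)=\infty$.
\item[(c)] Under Condition \ref{cond}, there are numbers $\eta_n\to0$ such that $R_n(\wh\beta^*,F)\le1$ for all $n$ and all $F\in\mathcal F$ with $\rho(F)\ge\eta_n$.
\end{itemize}
\end{Th}

Part (c) says that even the loss $\delta_n$ is confined to a shrinking neighborhood of the normal family. The theorem is proved in S6.

\begin{corollary}\label{cor}
Assume Condition \ref{cond}, fix $\Omega$, and let $0<\delta_n\to0$. An estimator satisfying both $\sup_{F\in\mathcal F}R_n(\wh\beta,F)\le1+\delta_n$ for all $n$, and $R_n(\wh\beta,F)\to1/\{v\FI(F)\}$ for all $F\in\mathcal F$, exists if and only if $\log(1/\delta_n)=o(n)$.
\end{corollary}

The estimator is built from a nonparametric estimator, a test of normality, and a rule for combining them.

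\subsection{Nonparametric methods for errors}

Fix functions $h_1,h_2,\ldots\in C_c^\infty(\mR)$ such that every $h\in C_c^1(\mR)$ is a $C^1$ limit of members whose supports lie in a common bounded set. Put ${\bf h}=(h_1,\ldots,h_J)\trans$. For a distribution $H$ with mean zero and variance one, let $Z\sim H$ and define
\begin{gather*}
d(H)=E\{{\bf h}'(Z)-Z{\bf h}(Z)\},\qquad \Sigma(H)={\rm Cov}\{{\bf h}(Z)-ZE{\bf h}'(Z)\},\qquad q(H)=(\Sigma+J^{-1}I_J)^{-1}d,\\
\gamma_J(H)=d\trans q=\max_{y\in\mR^J}\{2y\trans d-y\trans\Sigma y-|y|^2/J\}.
\end{gather*}
The vector $d$ measures the failure of Stein's identity. The quantity $\gamma_J$ is nonnegative and nondecreasing in $J$. For every $y$,
\begin{equation}\label{eq:var}
\Var[Z+y\trans\{{\bf h}(Z)-ZE{\bf h}'(Z)\}]=1-2y\trans d+y\trans\Sigma y .
\end{equation}
At $y=q$ this variance is at most $1-\gamma_J$, so $\gamma_J\le1$.

Let $\wh\sigma^2$ be the average squared OLS residual, let $\wh e_i$ be the residuals divided by $\wh\sigma$, and let $\wh H$ be their empirical distribution. Define
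\begin{equation}\label{eq:ad}
\wh\beta_\ad=\wh\beta_\LS+\wh\sigma\,n^{-1}\sum_ix_i\,q(\wh H)\trans{\bf h}(\wh e_i),
\end{equation}
with no correction if $\wh\sigma=0$. This is a regularized series estimator of the kind introduced by Newey (1988). What I need from it is an MSE bound that is uniform over $\mathcal F$.

For $m$ independent errors from $F$, let $s^2$ be their empirical variance, with divisor $m$, and let $H_m$ be their standardized empirical distribution. Put $G_{J,m}(F)=E\{s^2\gamma_J(H_m)\}$, where the integrand is zero if $s=0$. Write $\mathcal F_1=\{F\in\mathcal F:v=1\}$.

\begin{proposition}\label{prop:ad}
Fix $J$, assume Condition \ref{cond}, and let $T=n^{1/2}(\wh\beta_\ad-\beta)$. Then $|T|^2\le C\sum_i\epsilon_i^2$ for a constant $C=C(J,p)$. Uniformly in $F\in\mathcal F_1$ and unit vectors $a$,
\[
ET=o(1),\qquad E(a\trans T)^2\le1-G_{J,n}(F)+o(1).
\]
\end{proposition}

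\begin{proposition}\label{prop:gain}
(a) For each $\eta>0$ there are $J_0$, $m_0$ and $\kappa\in(0,1)$ such that $G_{J,m}(F)\ge\kappa$ whenever $J\ge J_0$, $m\ge m_0$, $F\in\mathcal F_1$ and $\rho(F)\ge\eta$.

(b) For each $F\in\mathcal F_1$, $\liminf_{J,m\to\infty}G_{J,m}(F)\ge1-1/\FI(F)$.
\end{proposition}

The proofs are in S2 and S3. Part (a) is a uniform counterpart of the characterization of normality by Kagan, Linnik and Rao (1965).

\subsection{Testing the parametric model for errors}

Split the indices, using the covariates only, into a pilot block $P$, a small block $B$ and a large block $A$. Let $\wt\alpha,\wt\beta,\wt\sigma$ be the OLS estimates from $P$. For $i\in A$ put $\wt e_i=(Y_i-\wt\alpha-x_i\trans\wt\beta)/\wt\sigma$. For $\theta=(\mu,b,\sigma)$ with $\sigma>0$, define two probability measures on $\mR^{p+1}$:
\[
\wh\nu=|A|^{-1}\sum_{i\in A}\delta_{(x_i,\wt e_i)},\qquad
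\nu_\theta=|A|^{-1}\sum_{i\in A}\delta_{x_i}\otimes N(\mu+x_i\trans b,\sigma^2).
\]
Here $\delta_x$ is a point mass. Fix $\phi_1,\phi_2,\ldots\in C_c^\infty(\mR^{p+1})$ that are dense in $C_c(\mR^{p+1})$ for the supremum norm, and set
\[
\wh D=\inf_\theta\ \max_{k\le K}\ \{\wh\nu(\phi_k)-\log\nu_\theta(e^{\phi_k})\}.
\]
If $\wt\sigma=0$, set $\wh D=0$. This statistic follows the relative entropy tests of Hoeffding (1965) and Zeitouni and Gutman (1991), with sample splitting as in Wasserman, Ramdas and Balakrishnan (2020). The covariates are included because a wrong slope can make normal errors look nonnormal, and conversely.

Conditioning on a block will mean conditioning on the errors in that block. Write $z_i=(1,x_i\trans)\trans$.

\begin{proposition}\label{prop:test}
(a) Changing one response in $A$ changes $\wh D$ by at most $C_K/|A|$, where $C_K$ depends only on $\phi_1,\ldots,\phi_K$.

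(b) For each $K$ there is $\eta\in(0,1/K]$ such that, for all $t>0$ and all $F$ with $\rho(F)<\eta$,
\[
\Pr(\wh D>t\mid P)\le K\exp\{-|A|(t-1/K)\}.
\]

(c) Assume Condition \ref{cond}. Suppose that $K\to\infty$, $|P|\to\infty$, $|A|/n\to1$ and $|P|^{-1}\sum_{i\in P}z_iz_i\trans\succeq I_{p+1}/2$. Then $\Pr(\wh D>t)\to1$ for each $F\in\mathcal F$ and $t<D(F)$.
\end{proposition}

The proof is in S4.

\subsection{Combining the two methods}

It is tempting to use $\wh\beta_\ad$ whenever the test rejects. The difficulty is that the decision is correlated with the errors of both estimators. For distributions near the rejection boundary, the resulting loss has no reason to be exponentially small. I therefore insert an intermediate estimator, which changes the treatment of $B$ only. Away from normality it beats OLS whatever the data outside $B$ are. Its gain pays for the switch to full adaptation, which is made at a slightly higher threshold.

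Fix an integer $K\ge1$ and put $c_j=c+j/K$. Take $\eta$ from Proposition \ref{prop:test}(b). For this $\eta$, take $\kappa$ and $J\ge\max(J_0,K)$ from Proposition \ref{prop:gain}(a). Choose $\omega$ and $\lambda$ so that
\[
0<\omega\le\min(\kappa/8,1/K),\qquad (1-2\omega)c_2>c_1,\qquad \lambda=\omega\kappa/4 .
\]
Give the blocks the target fractions $\omega_P=\omega_B=\omega$ and $\omega_A=1-2\omega$. Choose the partition that minimizes
\begin{equation}\label{eq:split}
\sum_{S\in\{P,B,A\}}\Big\|n^{-1}\sum_{i\in S}z_iz_i\trans-\omega_SI_{p+1}\Big\|_{\rm F}^2 .
\end{equation}
Let $\wh\beta_{\LS,S}$ and $\wh\beta_{\ad,S}$ be the estimators computed from block $S$ alone. For (\ref{eq:ad}), the covariates are standardized within $S$ and the estimate is transformed back. Define
\begin{align*}
\wh\beta_1&=(1-\lambda)\{\wh\beta_\LS+\omega(\wh\beta_{\ad,B}-\wh\beta_{\LS,B})\}+\lambda\wh\beta_{\ad,B},&\wh\beta_2&=\wh\beta_{\ad,A},\\
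W&=\one(\wh D>c_3),& w&=\min\{1,K(\wh D-c_6)_+\},
\end{align*}
and
\begin{equation}\label{eq:est}
\wh\beta^{(K)}=(1-W)\wh\beta_\LS+(W-w)\wh\beta_1+w\wh\beta_2 .
\end{equation}
This estimator is equivariant, and it is a convex combination because $0\le w\le W\le1$.

For a unit vector $a$, let $\ell_0,\ell_1,\ell_2$ and $\ell$ be the losses $n\{a\trans(\wh\beta-\beta)\}^2$ of $\wh\beta_\LS,\wh\beta_1,\wh\beta_2$ and $\wh\beta^{(K)}$. Call $K$ \emph{feasible} if the three block designs have full rank and the following hold for all $a$ and all $F\in\mathcal F_1$.
\begin{itemize}
\item[(F1)] $E(\ell-\ell_0\mid P)\le\delta_n$. If $\rho(F)\ge\eta$, then $E(\ell-\ell_0\mid P)\le0$.
\item[(F2)] $E(\ell_1-\ell_0\mid P,A)\le1$ and $E\ell_2\le\{1-G_{J,|A|}(F)\}/(1-2\omega)+1/K$.
\item[(F3)] $|P|\ge K$, $|A|\ge(1-3\omega)n$ and $|P|^{-1}\sum_{i\in P}z_iz_i\trans\succeq I_{p+1}/2$.
\end{itemize}
Feasibility does not depend on the responses. The central step of the paper is the next result, proved in S5.

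\begin{proposition}\label{prop:feas}
Under Condition \ref{cond}, each fixed $K$ is feasible for all sufficiently large $n$.
\end{proposition}

The estimator of Theorem \ref{th:main} is $\wh\beta^*=\wh\beta^{(K_n)}$, where $K_n$ is the largest feasible $K\le n$. If there is none, $\wh\beta^*=\wh\beta_\LS$.

\subsection{Removing the tolerance}

A subexponential tolerance is small enough to be paid for by the shrinkage gain of James and Stein (1961). Let $M_n\ge3$ satisfy $\log M_n=o(n)$, and let
\[
\mathcal F(M_n)=\{F\in\mathcal F:\ v\ge1/M_n,\ E|\epsilon|^3\le M_n\}.
\]

\begin{Th}\label{th:dom}
(a) If $p\ge3$, there is an estimator $\wh\beta^\dagger$, depending on $M_n$, such that
\[
E|\wh\beta^\dagger-\beta|^2<E|\wh\beta_\LS-\beta|^2
\]
for every $n$, every design of full rank, all $(\alpha,\beta)$ and all $F\in\mathcal F(M_n)$. Under Condition \ref{cond}, it satisfies $nE|\wh\beta^\dagger-\beta|^2\to p/\FI(F)$ for every $F\in\mathcal F$, uniformly over $\alpha$ and $|\beta|\le n^{1/2}/2$.

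(b) If $p\le2$ and $E|\wh\beta-\beta|^2\le E|\wh\beta_\LS-\beta|^2$ for all $(\alpha,\beta)$ under $N(0,1)$ errors, then $\wh\beta=\wh\beta_\LS$ Lebesgue almost everywhere.
\end{Th}

The proof is in S7. Part (b) is a direct consequence of the classical admissibility result of Stein (1956b). Part (a) does not contradict Theorem \ref{th:lower}, because its efficiency statement is not uniform over all $\beta$.

\section{Examples}

For a density with differential entropy ${\rm Ent}(F)$, the threshold is $D(F)=\frac12\log(2\pi ev)-{\rm Ent}(F)$. Table \ref{tab} lists exact values, with $\gamma_E$ denoting Euler's constant.

\begin{table}[h]
\centering
\caption{The threshold $D(F)$ and the limiting relative risk when $c<D(F)$.}\label{tab}
\begin{tabular}{l|l|l}\hline
Errors & $D(F)$ & $1/\{v\FI(F)\}$\\\hline
Logistic & $\frac12\log(2\pi^3e/3)-2\approx0.014$ & $9/\pi^2\approx0.912$\\
Laplace & $\frac12\log(\pi/e)\approx0.072$ & $1/2$\\
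Gumbel & $\frac12\log(\pi^3e/3)-1-\gamma_E\approx0.091$ & $6/\pi^2\approx0.608$\\
Uniform & $\frac12\log(\pi e/6)\approx0.176$ & $0$\\\hline
\end{tabular}
\end{table}

Kim (2023) simulated Gumbel errors and the bimodal mixture $0.6N(-2,0.6^2)+0.4N(3,0.7^2)$. The entropy of a mixture is at most that of its label plus the average entropy of its components, which gives $D(F)>0.70$ for this mixture.

Take $\delta_n=e^{-0.05n}$ and assume Condition \ref{cond}. Then $\wh\beta^*$ attains the bound (\ref{eq:CR}) asymptotically for the mixture and for Laplace, Gumbel and uniform errors. For logistic errors, no estimator with this guarantee gains asymptotically on OLS in maximum risk.

\section{Discussion}

I have shown that, for slopes in a linear model, adaptation to the errors is compatible with a subexponentially small loss relative to OLS, uniformly over all error distributions of finite variance. For exponentially small losses, the negentropy decides whether anything can be gained, and the Fisher information decides how much. This gives one precise answer to the sample size question of Kim (2023). Under Condition \ref{cond}, for $0<D(F)<\infty$ and a tolerance $\delta$ tending to zero, the sample size needed to gain on OLS at $F$ is asymptotically $\log(1/\delta)/D(F)$. To first order, the same size suffices for full efficiency.

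The results have limits. The guarantee holds at every sample size, but $\wh\beta^*$ equals OLS until some $K$ becomes feasible. I give no explicit bound on that point and no efficient algorithm for finding $K_n$. The boundary case $D(F)=c>0$ is not settled. The intercept, nonlinear mean functions and growing $p$ are not treated. I also do not know whether the moment bounds in Theorem \ref{th:dom}(a) can be dropped.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.
\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In {\it Recent Advances in Statistics}, 511--528. Academic Press.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} 24, 2524--2535.
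\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} 29, 972--994.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Dupuis, P. and Ellis, R. S. (1997). {\it A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Ann. Probab.} 20, 1893--1901.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.
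\item Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. {\it Proc. 36th Conference on Learning Theory}.
\item Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. {\it Ann. Math. Statist.} 23, 396--407.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. {\it Ann. Math. Statist.} 36, 369--401.
\item Hogg, R. V. (1974). Adaptive robust procedures. {\it J. Amer. Statist. Assoc.} 69, 909--923.
\item Huber, P. J. and Ronchetti, E. M. (2009). {\it Robust Statistics}, 2nd ed. Wiley.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp.} 1, 361--379.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. {\it Sankhy\=a A} 27, 405--406.
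\item Kim, M. (2023). Appropriate use of parametric and nonparametric methods in estimating regression models with various shapes of errors. arXiv:2301.02329.
\item Klaassen, C. A. J. (1978). Nonuniformity of the convergence of location estimators. Report SW 60/78, Mathematisch Centrum, Amsterdam.
\item McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. {\it J. Econometrics} 38, 301--339.
\item Stein, C. (1956a). Efficient nonparametric testing and estimation. {\it Proc. Third Berkeley Symp.} 1, 187--195.
\item Stein, C. (1956b). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp.} 1, 197--206.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3, 267--284.
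\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. {\it Proc. Natl. Acad. Sci.} 117, 16880--16890.
\item Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
\item Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. {\it IEEE Trans. Inform. Theory} 37, 285--290.
\end{list}}

\section*{Supporting Information}

\subsection*{S1. Proof of Theorem \ref{th:lower}}

I first record a fact that is used again later:
\begin{equation}\label{eq:UI}
\mbox{for fixed $F\in\mathcal F$, $|\Delta|^2$ is uniformly integrable over all $n$ and all designs.}
\end{equation}
Each coordinate of $\Delta$ is $\sum_iu_i\epsilon_i$ with $\sum_iu_i^2=1$. Write $\epsilon_i$ as a bounded centered variable plus a centered variable of arbitrarily small variance. The first part gives a sum with bounded fourth moment, and the second gives a sum with small second moment. This proves (\ref{eq:UI}).

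Rescale so that $v=1$, and write $|y|_\Omega^2=y\trans\Omega y$. Give $(\alpha,\beta)$ the prior $N(0,\tau I_{p+1})$, with $\tau$ so large that $\zeta=(1+n\tau)^{-1}\le\delta_n$. Under normal errors, the posterior mean of $\beta$ is $\bar\beta=(1-\zeta)\wh\beta_\LS$, and
\[
nE|\bar\beta-\beta|_\Omega^2=1-\zeta,\qquad nE|\bar\beta-\wh\beta_\LS|_\Omega^2=\zeta .
\]
The assumed risk bound and the orthogonality property of the posterior mean give $nE|\wh\beta-\bar\beta|_\Omega^2\le\delta_n+\zeta$. Hence $V=n^{1/2}|\wh\beta-\wh\beta_\LS|_\Omega$ satisfies $E_\Phi V^2\le6\delta_n$. All expectations in this proof include the prior.

Choose $t$ with $D(F)<t<\liminf n^{-1}\log(1/\delta_n)$, and let
\[
\mathcal E=\Big\{\sum_i\log\frac{dF}{d\Phi}(\epsilon_i)\le nt\Big\}.
\]
The law of large numbers gives $\Pr_F(\mathcal E)\to1$. A change of measure gives $E_F(V^2\one_{\mathcal E})\le6e^{nt}\delta_n\to0$. The maximum risk is at least the average risk, so
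\[
R_n(\wh\beta,F)^{1/2}\ge\{E_F(|\Delta|_\Omega^2\one_{\mathcal E})\}^{1/2}-\{E_F(V^2\one_{\mathcal E})\}^{1/2}.
\]
By (\ref{eq:UI}), the right side tends to one. \qed

\subsection*{S2. Proof of Proposition \ref{prop:ad}}

For $y\in\mR^n$ put $S(y)=n^{-1/2}\sum_ix_iy_i$. Then $|S(y)|\le|y|$, and $S$ vanishes on constant vectors. The vector $q(H)$ is bounded uniformly in $H$. Therefore
\[
|T|\le|\Delta|+Cn^{1/2}\wh\sigma\le C\Big(\sum_i\epsilon_i^2\Big)^{1/2},
\]
which is the first assertion.

Now condition on the unordered errors. If $s=0$, then $T=0$. Otherwise $T/s$ is the error of the estimator when the error vector is $e=(\epsilon_i-\bar\epsilon)_{i\le n}/s$, by equivariance. This $e$ is a uniformly random permutation of a fixed vector with mean zero and mean square one. Let $H$ be its empirical distribution. In Steps 1--3 the error vector is $e$, and all limits are uniform in the fixed vector. For real weights $u_i$ and a randomly permuted vector $y$,
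\begin{equation}\label{eq:perm}
E\sum_iu_iy_i=n\bar u\bar y,\qquad
\Var\sum_iu_iy_i=\frac1{n-1}\sum_i(u_i-\bar u)^2\sum_i(y_i-\bar y)^2 .
\end{equation}

\emph{Step 1: $|S(y)|^2$ is uniformly integrable over randomly permuted vectors $y$ of bounded mean square.}
We may assume $\bar y=0$ and $|y|^2\le n$. By (\ref{eq:perm}) and Condition \ref{cond}, the terms with $|x_i|>L$ have a second moment that tends to zero as $L\to\infty$, uniformly in $n$. Let $u_i$ be one coordinate of $x_i\one(|x_i|\le L)$. Since $\bar y=0$,
\[
\sum_iu_iy_i=\int_{-L}^L\ \sum_{i:u_i>t}y_i\,dt .
\]
The inner sum is the total of a sample of size $k\le n$ drawn without replacement. The expectation of a continuous convex function of such a total is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Its fourth moment is thus at most $kn^{-1}\sum_iy_i^4+3k^2\le4n^2$. By Minkowski's inequality, $n^{-1/2}\sum_iu_iy_i$ has $L^4$ norm at most $3L$. This proves Step 1.

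\emph{Step 2: $|T|^2$ is uniformly integrable.}
The residuals are $r_i=e_i-n^{-1/2}x_i\trans\Delta$, where $\Delta=S(e)$. Hence $|r-e|=|\Delta|$ and $\wh\sigma^2=1-|\Delta|^2/n$. If $\wh\sigma>0$, then
\begin{equation}\label{eq:res}
|\wh e-r|=n^{1/2}(1-\wh\sigma)\le n^{-1/2}|\Delta|^2\le|\Delta| .
\end{equation}
Apply functions to vectors coordinatewise. We have $T=\Delta+\wh\sigma\sum_jq_j(\wh H)S\{h_j(\wh e)\}$, and each $h_j$ is Lipschitz. Thus
\[
|T|\le C|\Delta|+C\sum_{j\le J}|S\{h_j(e)\}|,
\]
and this is also true when $\wh\sigma=0$. Step 1 now applies.

\emph{Step 3: expansion.}
Since $\Delta=O_p(1)$, we have $\wh\sigma\to1$ in probability. The entries of $d$ and $\Sigma$ are polynomials in averages of bounded Lipschitz functions. By (\ref{eq:res}), it follows that $q(\wh H)-q(H)\to0$ in probability and that $S\{h_j(\wh e)\}=S\{h_j(r)\}+o_p(1)$. Taylor's formula gives
\[
S\{h_j(r)\}=S\{h_j(e)\}-\Big\{n^{-1}\sum_ix_ix_i\trans h_j'(e_i)\Big\}\Delta+O\Big(|\Delta|^2n^{-3/2}\sum_i|x_i|^3\Big).
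\]
The remainder is $o_p(1)$ because $\max_i|x_i|=o(n^{1/2})$. By (\ref{eq:perm}), the matrix in braces has mean $H(h_j')I_p$, and its entries have variance $O(n^{-2}\sum_i|x_i|^4)=o(1)$. Consequently
\[
T=S\{\chi(e)\}+o_p(1),\qquad \chi(z)=z+q(H)\trans\{{\bf h}(z)-zH({\bf h}')\}.
\]
By Steps 1 and 2, the remainder tends to zero in $L^2$. By (\ref{eq:var}) and (\ref{eq:perm}), $S\{\chi(e)\}$ has mean zero and covariance at most $n(n-1)^{-1}\{1-\gamma_J(H)\}I_p$.

Return to the original scale. Given the unordered errors, $T$ has mean $o(1)s$, and $a\trans T$ has second moment at most $s^2\{1-\gamma_J(H_n)+o(1)\}$. The $o(1)$ terms are nonrandom and do not depend on $F$. Taking expectations and using $Es^2\le1$ completes the proof. \qed

\subsection*{S3. Proof of Proposition \ref{prop:gain}}

(a) I claim that there are $J_0$ and $\kappa_0>0$ such that $\max_{j\le J_0}|d_j(H)|\ge\kappa_0$ for every standardized $H$ with $\|H-\Phi\|_\infty\ge\eta/2$. Otherwise there are such distributions $H^{(J)}$ with $\max_{j\le J}|d_j(H^{(J)})|\le1/J$. They are tight. Any weak limit $H$ satisfies $\int(h'-zh)\,dH=0$ for all $h=h_j$, and hence for all $h\in C_c^1$. This equation forces $H=\Phi$. Weak convergence to $\Phi$ implies uniform convergence of distribution functions, which is a contradiction.

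For $J=J_0$, the matrix $\Sigma(H)$ is bounded uniformly in $H$. Thus there is $\kappa\in(0,1)$ with $\gamma_{J_0}(H)\ge2\kappa$ for all these $H$. By monotonicity the same holds for every $J\ge J_0$.

Let $F_m$ be the empirical distribution of the errors, and let $\mathcal E=\{\|F_m-F\|_\infty>\eta/2\}$. If $\rho(F)\ge\eta$ and $s>0$, then $\|H_m-\Phi\|_\infty\ge\eta/2$ outside $\mathcal E$. By exchangeability, and then by deleting the $m$th error,
\[
E(s^2\one_{\mathcal E})\le E(\epsilon_m^2\one_{\mathcal E})\le\Pr(\|F_{m-1}-F\|_\infty>\eta/2-1/m).
\]
This tends to zero uniformly in $F$, by the Dvoretzky--Kiefer--Wolfowitz inequality. Therefore $G_{J,m}(F)\ge2\kappa\{1-1/m-o(1)\}\ge\kappa$ for large $m$.

(b) For fixed $J$, $s^2\gamma_J(H_m)\to\gamma_J(F)$ in probability. Monotonicity in $J$ and Fatou's lemma give $\liminf G_{J,m}(F)\ge\sup_J\gamma_J(F)$. Take $y$ to be the $j$th unit vector in the definition of $\gamma_J$, use (\ref{eq:var}), and let $J\to\infty$. This gives
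\[
\sup_J\gamma_J(F)\ge1-\Var\{\epsilon+h_j(\epsilon)-\epsilon Eh_j'(\epsilon)\}.
\]
Let $h_j$ approach any $h\in C_c^1$ with $Eh'(\epsilon)=1$. The right side tends to $1-\Var\,h(\epsilon)\ge1-Eh^2(\epsilon)$. Optimizing over $h$ gives $1-1/\FI(F)$. \qed

\subsection*{S4. Proof of Proposition \ref{prop:test}}

(a) The measures $\nu_\theta$ do not depend on the responses, so $C_K=2\max_{k\le K}\|\phi_k\|_\infty$ suffices.

(b) Choose $\eta\le1/K$ so that, for all $k\le K$,
\[
\eta\, e^{\|\phi_k\|_\infty}\sup_x\int|\partial_ze^{\phi_k(x,z)}|\,dz\le1/K .
\]
Condition on $P$. We may assume $\wt\sigma>0$. The $\wt e_i$ are then independent. If $\rho(F)<\eta$, there is a single $\theta=(\mu,b,\sigma)$, depending on the pilot, such that each $\wt e_i$ is within Kolmogorov distance $\eta$ of $N(\mu+x_i\trans b,\sigma^2)$. Integration by parts gives
\[
|A|^{-1}\sum_{i\in A}Ee^{\phi_k(x_i,\wt e_i)}\le(1+1/K)\,\nu_\theta(e^{\phi_k}).
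\]
By independence and the inequality of arithmetic and geometric means,
\[
E\exp\big[|A|\{\wh\nu(\phi_k)-\log\nu_\theta(e^{\phi_k})\}\big]\le e^{|A|/K}.
\]
Markov's inequality and a union bound over $k$ prove (b).

(c) Since $\wh D$ is scale invariant, take $v=1$. Suppose that $\Pr(\wh D\le t)$ stays away from zero along a subsequence. Pass to a further subsequence on which the empirical distribution of the $x_i$ converges weakly to some $Q$. By Condition \ref{cond}, $Q$ has mean zero and covariance $I_p$. Since $|A|/n\to1$, the covariates in $A$ have the same limit.

The assumptions on $P$ make $\wt\alpha-\alpha$, $\wt\beta-\beta$ and $\wt\sigma-1$ tend to zero in probability. Hence $|A|^{-1}\sum_{i\in A}(\wt e_i-\epsilon_i)^2\to0$ in probability. It follows that $\wh\nu(\phi_k)\to(Q\otimes F)(\phi_k)$ in probability for each $k$.

We can therefore select, for each $n$ in the subsequence, one outcome such that $\wh D\le t$ and these convergences hold along the selected outcomes. Taking near minimizers in $\wh D$ yields nonrandom $\theta_n=(\mu_n,b_n,\sigma_n)$ with
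\[
\limsup_n\{(Q\otimes F)(\phi_k)-\log\nu_{\theta_n}(e^{\phi_k})\}\le t\qquad\mbox{for every }k .
\]
Along a further subsequence, $\nu_{\theta_n}$ converges weakly to some $\nu$ on the one-point compactification of $\mR^{p+1}$. The Donsker--Varadhan formula states that $\KL(\nu'\|\nu)=\sup_\phi\{\nu'(\phi)-\log\nu(e^\phi)\}$ over bounded continuous $\phi$ (Dupuis and Ellis, 1997, Lemma 1.4.3). The expression in braces is unchanged by adding a constant to $\phi$. Up to constants, the $\phi_k$ are dense among continuous functions on the compactification. Thus $\KL(Q\otimes F\|\nu)\le t$, and in particular $Q\otimes F\ll\nu$.

If $\sigma_n$ were unbounded, $\nu$ would give no mass to $\mR^{p+1}$. So $\sigma_n$ is bounded. If $(\mu_n,b_n)$ were unbounded, let $(\mu^*,b^*)$ be a limit of its direction along a subsequence tending to infinity. Then $\nu$ would give no mass to $\{(x,z):\mu^*+x\trans b^*\ne0\}$. This set has positive $Q\otimes F$ measure because $Q$ has nonsingular covariance, so this is also impossible.

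Hence $\theta_n$ has a finite limit point $(\mu,b,\sigma)$ with $\sigma\ge0$, and $\nu=Q(dx)N(\mu+x\trans b,\sigma^2)(dz)$. Then
\[
t\ge\int\KL\{F\,\|\,N(\mu+x\trans b,\sigma^2)\}\,Q(dx)\ge D(F),
\]
where the integrand is infinite if $\sigma=0$. This contradicts $t<D(F)$. \qed

\subsection*{S5. Proof of Proposition \ref{prop:feas}}

Throughout, $K$ is fixed, and the positive constants $C$ and $\xi$ may depend on $K$. All $o(1)$ terms are uniform in $F\in\mathcal F_1$, in the unit vector $a$, and in any errors on which we condition.

\emph{Step 1: the blocks.}
Assign each index independently to block $S$ with probability $\omega_S$. The expected value of (\ref{eq:split}) is then at most $n^{-2}\sum_i|z_i|^4=o(1)$. So the minimum of (\ref{eq:split}) tends to zero. This gives full rank and (F3) for large $n$. It also shows that the restandardized covariates in each block satisfy Condition \ref{cond}.

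For a block $S$, put
\[
\Delta_S=n^{-1/2}\sum_{i\in S}x_i\epsilon_i,\qquad L_S=n^{1/2}(\wh\beta_{\LS,S}-\beta),\qquad T_S=n^{1/2}(\wh\beta_{\ad,S}-\beta).
\]
These depend only on the errors in $S$. The vectors $\Delta_S$ and $L_S$ are linear in the errors. Direct calculation gives $E(a\trans\Delta_S)^2=\omega_S+o(1)$ and $E|\Delta_S-\omega_SL_S|^2=o(1)$. Proposition \ref{prop:ad}, applied within $S$, gives
\begin{equation}\label{eq:block}
ET_S=o(1),\qquad E(a\trans T_S)^2\le\frac{1-G_{J,|S|}(F)}{\omega_S}+o(1),\qquad |T_S|^2\le C\sum_{i\in S}\epsilon_i^2 .
\end{equation}
With $S=A$, this proves the second part of (F2).

\emph{Step 2: the intermediate estimator.}
We have $n^{1/2}(\wh\beta_1-\beta)=(1-\lambda)(\Delta_P+\Delta_A)+U$, where
\[
U=(1-\lambda)(\Delta_B-\omega L_B)+\{(1-\lambda)\omega+\lambda\}T_B
\]
depends only on $B$. Put $u=a\trans(\Delta_P+\Delta_A)$. Then $E(\ell_0\mid P,A)=u^2+\omega+o(1)$, and by (\ref{eq:block}),
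\[
E(\ell_1-\ell_0\mid P,A)\le-\lambda u^2+2|u|\,|EU|+\frac{(\omega+\lambda)^2}{\omega}\{1-G_{J,|B|}(F)\}-\omega+o(1).
\]
Whatever the value of $u$, the first two terms sum to at most $|EU|^2/\lambda=o(1)$. Recall that $\lambda=\omega\kappa/4$, and note that $(1+\kappa/4)^2(1-\kappa)\le1-\kappa/2$. By Proposition \ref{prop:gain}(a), for large $n$,
\begin{equation}\label{eq:mid}
E(\ell_1-\ell_0\mid P,A)\le
\begin{cases}1&\mbox{for all }F\in\mathcal F_1,\\ -\lambda&\mbox{if }\rho(F)\ge\eta.\end{cases}
\end{equation}
This completes (F2).

\emph{Step 3: three inequalities.}
From now on, all probabilities and expectations are conditional on $P$. If $\wt\sigma=0$, then $\ell=\ell_0$, so assume $\wt\sigma>0$. First, convexity in (\ref{eq:est}) gives
\begin{equation}\label{eq:conv}
E(\ell-\ell_0)\le E\{(W-w)(\ell_1-\ell_0)\}+E\{w(\ell_2-\ell_0)\}.
\end{equation}
Since $W$ and $w$ depend only on $P$ and $A$, the bound (\ref{eq:mid}) applies inside the first term.

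Second, let $\bar D=E\wh D$. Proposition \ref{prop:test}(a) and the bounded differences inequality (McDiarmid, 1989) give
\begin{equation}\label{eq:mcd}
\Pr(|\wh D-\bar D|>t)\le2e^{-\xi nt^2}.
\end{equation}

Third, replace one error $\epsilon_i$, $i\in A$, by an independent copy. The resulting statistic has the same distribution as $\wh D$, is independent of $\epsilon_i$, and is within $C/n$ of $\wh D$. So for every Borel set $\mathcal B$,
\[
E\{\epsilon_i^2\one(\wh D\in\mathcal B)\}\le\Pr\{{\rm dist}(\wh D,\mathcal B)\le C/n\}.
\]
Both $\ell_2$ and $|\Delta_A|^2$ are at most $C\sum_{i\in A}\epsilon_i^2$.Therefore
\begin{equation}\label{eq:dec}
E\{(\ell_2+|\Delta_A|^2)\one(\wh D\in\mathcal B)\}\le Cn\Pr\{{\rm dist}(\wh D,\mathcal B)\le C/n\}.
\end{equation}
Put $\pi=\Pr(\wh D>c_5)$. Since $w=0$ unless $\wh D>c_6$, for large $n$ we have
\begin{equation}\label{eq:pi}
Ew\le\pi\le EW,\qquad E(w\ell_2)\le Cn\pi .
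\end{equation}
It remains to prove (F1), which I do in three cases.

\emph{Case 1: $\rho(F)<\eta$.}
By (\ref{eq:mid}), (\ref{eq:conv}), (\ref{eq:pi}) and Proposition \ref{prop:test}(b),
\[
E(\ell-\ell_0)\le(1+Cn)EW\le(1+Cn)Ke^{-|A|c_2}.
\]
Since $|A|c_2/n\to(1-2\omega)c_2>c_1>c$, this is at most $\delta_n$ for large $n$.

\emph{Case 2: $\rho(F)\ge\eta$ and $\bar D\le c_4$.}
By (\ref{eq:mcd}), $\pi\le2e^{-\xi n/K^2}$. I show that $\pi$ is also exponentially small relative to $EW$.

Divide $A$ into $N$ groups of nearly equal size. By Proposition \ref{prop:test}(a), we can fix $N=N(K)\ge2$ so that, for large $n$, changing a whole group changes $\wh D$ by at most $1/K$. Let $\mathcal E=\{\wh D>c_5\}$. Let $\mathcal E_j$ be the event that $\mathcal E$ has positive conditional probability given all groups except the $j$th. Then $\mathcal E_j$ does not depend on group $j$, and
\[
\mathcal E\subset\mathcal E_j\subset\{\wh D>c_3\}
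\]
up to null sets. The Loomis--Whitney inequality for product probability spaces (Finner, 1992) states that $\Pr(\bigcap_j\mathcal E_j)^{N-1}\le\prod_j\Pr(\mathcal E_j)$ whenever each $\mathcal E_j$ does not depend on the $j$th factor. Hence $\pi^{N-1}\le(EW)^N$, which gives
\[
\pi\le\pi^{1/N}EW .
\]
By (\ref{eq:mid}), (\ref{eq:conv}) and (\ref{eq:pi}),
\[
E(\ell-\ell_0)\le-\lambda(EW-\pi)+Cn\pi\le\{-\lambda+(\lambda+Cn)\pi^{1/N}\}EW\le0
\]
for large $n$.

\emph{Case 3: $\rho(F)\ge\eta$ and $\bar D>c_4$.}
Let $\mathcal G=\{|\wh D-\bar D|\le n^{-1/4}\}$ and $\bar w=\min\{1,K(\bar D-c_6)_+\}$. On $\mathcal G$, for large $n$, we have $W=1$ and $|w-\bar w|\le Kn^{-1/4}$. By (\ref{eq:mcd}) and (\ref{eq:dec}),
\[
E\{(1+\ell_2+|\Delta_A|^2)\one_{\mathcal G^c}\}=o(1).
\]
The first term of (\ref{eq:conv}) is thus at most $-\lambda(1-\bar w)+o(1)$. By (\ref{eq:block}) and Proposition \ref{prop:gain}(a),
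\[
E(w\ell_2)\le\bar w\,\frac{1-\kappa}{1-2\omega}+o(1).
\]

Put $u_A=a\trans\Delta_A$. The vector $\Delta_B$ is centered and independent of $A$. Dropping its contribution, and then minimizing over the value of $a\trans\Delta_P$, gives
\[
E(\ell_0\one_{\mathcal G})\ge E\{(a\trans\Delta_P+u_A)^2\one_{\mathcal G}\}
\ge E(u_A^2\one_{\mathcal G})-\frac{\{E(u_A\one_{\mathcal G})\}^2}{\Pr(\mathcal G)}=1-2\omega-o(1).
\]
The last step uses $E(u_A\one_{\mathcal G})=-E(u_A\one_{\mathcal G^c})=o(1)$. It follows that $E(w\ell_0)\ge\bar w(1-2\omega)-o(1)$. Since $\omega\le\kappa/8$,
\[
\frac{1-\kappa}{1-2\omega}-(1-2\omega)\le\frac{4\omega-\kappa}{1-2\omega}\le-\frac\kappa2\le-\lambda .
\]
So (\ref{eq:conv}) is at most $-\lambda+o(1)$, which is negative for large $n$.

In each case, how large $n$ must be does not depend on $F$, $a$ or the pilot errors. This proves (F1). \qed

\subsection*{S6. Proofs of Theorem \ref{th:main} and Corollary \ref{cor}}

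By equivariance we may take $v=1$. By the spectral decomposition of $\Omega$, it suffices to prove the upper bounds for $\Omega=aa\trans$, uniformly in $a$. Part (a) follows from (F1), and it is trivial when $\wh\beta^*=\wh\beta_\LS$.

Under Condition \ref{cond}, Proposition \ref{prop:feas} gives $K_n\to\infty$. Part (c) follows from (F1), with $\eta_n=1/K_n$ when $K_n$ exists and $\eta_n=1$ otherwise. For normal $F$, part (b) follows from (a) and (\ref{eq:CR}).

Now fix $F$ with $D(F)>c$. Along $K=K_n$ we have $J\to\infty$, $\omega\to0$ and $c_7\to c$. By (F3) and Proposition \ref{prop:test}(c), $\Pr(w=1)\to1$. Convexity and the first part of (F2) give, unconditionally,
\[
E\ell\le E\{(1-w)\ell_0\}+E(W-w)+E\ell_2 .
\]
The first term tends to zero by (\ref{eq:UI}), and the second is at most $\Pr(w<1)$. By the second part of (F2) and Proposition \ref{prop:gain}(b), $\limsup E\ell_2\le1/\FI(F)$. Together with (\ref{eq:CR}), this proves (b).

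For the corollary, sufficiency is the case $c=0$ of the theorem. For necessity, suppose that $n^{-1}\log(1/\delta_n)\ge c'>0$ along a subsequence. Take $F=\frac12N(-t,1)+\frac12N(t,1)$ with $t>0$. This distribution is nonnormal, so $1/\{v\FI(F)\}<1$. Its entropy is at least that of $N(0,1)$, so $D(F)\le\frac12\log(1+t^2)<c'$ for small $t$. Theorem \ref{th:lower}, applied along the subsequence, rules out efficiency at $F$. \qed

\subsection*{S7. Proof of Theorem \ref{th:dom}}

(a) Write $M=M_n$, and let $F\in\mathcal F(M)$, so that $1/M\le v\le M$. Constants in this proof depend only on $p$.

\emph{Step 1: the shrinkage gain.}
This step follows the argument of Stein (1956b) and James and Stein (1961). For $b\ge M$, put
\[
g(z)=\frac{z}{b+|z|^2},\qquad \vartheta=n^{1/2}\beta,\qquad r=b+|\vartheta|^2 .
\]
Write $g(\vartheta+\Delta)=g(\vartheta)+\nabla g(\vartheta)\Delta+\Gamma$.

If $|\Delta|\le r^{1/2}/4$, then $b+|z|^2\ge9r/16$ on the segment from $\vartheta$ to $\vartheta+\Delta$, and so $|\Gamma|\le C|\Delta|^2r^{-3/2}$. Otherwise $|\Gamma|\le b^{-1/2}+3|\Delta|/r$. In both cases,
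\[
|\Delta|\,|\Gamma|\le C|\Delta|^3/(rb^{1/2}).
\]
The Marcinkiewicz--Zygmund and Jensen inequalities give $E|\Delta|^3\le CM$. Also $E\Delta=0$, ${\rm Cov}(\Delta)=vI_p$ and ${\rm div}\,g(\vartheta)\ge(p-2)/r\ge1/r$. Thus, for a constant $C_1\ge1$,
\[
E\{\Delta\trans g(\vartheta+\Delta)\}\ge\frac1r\Big(\frac1M-\frac{C_1M}{b^{1/2}}\Big),\qquad
E|g(\vartheta+\Delta)|^2\le\frac2r+\frac1b\Pr(|\Delta|>r^{1/2}/4)\le\frac{C_1}r .
\]
Take $b=4C_1^2M^4$ and $t=1/(2C_1M)$, and define $\wh\beta_{\rm JS}=\wh\beta_\LS-tn^{-1/2}g(n^{1/2}\wh\beta_\LS)$. Then
\begin{equation}\label{eq:js}
nE|\wh\beta_{\rm JS}-\beta|^2-pv\le-\frac{t}{2Mr}\le-\frac1{C_2nM^6(1+|\beta|^2)} .
\end{equation}

\emph{Step 2: making the loss decay in $\beta$.}
Take $\wh\beta^*$ from Theorem \ref{th:main} with $c=0$ and with $\delta_n$ chosen in Step 3. Let $\wh\beta^\circ=\wh\beta^*$ if a feasible $K$ exists and the pilot estimate satisfies $|\wt\beta|\le n^{1/2}$. Otherwise let $\wh\beta^\circ=\wh\beta_\LS$.

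Suppose that a feasible $K$ exists. Since (F1) is conditional on the pilot,
\[
nE|\wh\beta^\circ-\beta|^2-pv\le pv\,\delta_n\Pr(|\wt\beta|\le n^{1/2}).
\]
By (F3), $E|\wt\beta-\beta|^2\le2(p+1)v$. Bound the probability by Chebyshev's inequality if $|\beta|\ge2n^{1/2}$, and by one otherwise. This gives
\begin{equation}\label{eq:off}
nE|\wh\beta^\circ-\beta|^2-pv\le\frac{C_3nM^2\delta_n}{1+|\beta|^2},
\end{equation}
which holds trivially if no $K$ is feasible.

\emph{Step 3: combination.}
Set $\delta_n=(2C_2C_3n^3M_n^8)^{-1}$. Then $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$, as Theorem \ref{th:main} requires. Define
\[
\wh\beta^\dagger=(1-1/n)\wh\beta^\circ+\wh\beta_{\rm JS}/n .
\]
Convexity, (\ref{eq:js}) and (\ref{eq:off}) give $nE|\wh\beta^\dagger-\beta|^2<pv$.

Now assume Condition \ref{cond} and fix any $F\in\mathcal F$. The event $\mathcal O=\{|\wt\beta|>n^{1/2}\}$ has probability tending to zero, uniformly over $|\beta|\le n^{1/2}/2$. By (\ref{eq:UI}), $E(|\Delta|^2\one_{\mathcal O})\to0$. By (F1), it follows that $nE(|\wh\beta^*-\beta|^2\one_{\mathcal O})\to0$ as well. Hence $nE|\wh\beta^\circ-\wh\beta^*|^2\to0$. Since $|tg|\le1$, the quantity $nE|\wh\beta_{\rm JS}-\beta|^2$ is bounded, and so $nE|\wh\beta^\dagger-\wh\beta^*|^2\to0$. Theorem \ref{th:main}(b) now gives the limit $p/\FI(F)$.

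(b) Fix $\alpha=0$ and take $N(0,1)$ errors. Then $\wh\beta_\LS\sim N(\beta,I_p/n)$ is sufficient, and for $p\le2$ it is admissible under quadratic loss (Stein, 1956b). Suppose that $\wh\beta$ differed from it on a set of positive Lebesgue measure. By strict convexity, $(\wh\beta+\wh\beta_\LS)/2$ would have strictly smaller risk than $\wh\beta_\LS$ at every $\beta$. So would its conditional expectation given $\wh\beta_\LS$, contradicting admissibility. \qed

\end{document}
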